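\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}\quad}

\title{Decentralized Quasar-Convex Optimization under Bounded Heterogeneity:\\
A Round Lower Bound without Span or Oracle Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

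\begin{abstract}
We bound the number of communication rounds needed to minimize a
$\gamma$-quasar-convex average of $L$-smooth, possibly nonconvex node functions
whose gradients all stay within $\zeta$ of the average gradient.  Let $R_0$
bound the initial distance to the minimizer, let the accuracy $\varepsilon$ be
at most a small constant times $\min\{\gamma^2LR_0^2,\zeta R_0\}$, and put
\[
\cN=\min\Bigl\{\frac{\sqrt LR_0}{\gamma\sqrt\varepsilon},\
\frac{\zeta^2R_0^2}{\gamma^2\varepsilon^2}\Bigr\}.
\]
In sufficiently high dimension $d$, every randomized protocol with messages of
at most $2^{\sqrt d}$ bits needs $\Omega(\Delta\cN)$ rounds, where $\Delta$ is
the largest distance between two quarters of the network.  The nodes may know
their functions completely and compute without limit.  On a graph of diameter
$D$, $\mathcal O(D\cN)$ rounds suffice, so the bound is tight up to a constant
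on paths, rings, and square grids.  On these graphs the first term shows that
the round count of the recent method D-CQA can be improved by at most its
logarithm unless the heterogeneity is small.  The second term gives the exact
gain from small heterogeneity.  At $\gamma=1$ it is the square of the factor
$\zeta R_0/\varepsilon$ that suffices for convex node functions.
\end{abstract}

\section{Introduction}\label{sec:introduction}

The $m$ nodes of a connected graph want to solve
\[
\min_{x\in\R^d}F(x):=\frac1m\sum_{i=1}^mf_i(x),
\]
where $f_i$ is known only to node $i$.  \citet{kuruzov2026} study this problem
when the average is $\gamma$-quasar-convex and the individual $f_i$ have no
convexity property at all.  Their common-state method CQA-Net uses
$\mathcal O(\sqrt LR_0/(\gamma\sqrt\varepsilon))$ events and pays a
network-wide broadcast for each.  Their local-state method D-CQA assumes local
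smoothness and bounded heterogeneity, and uses
$\widetilde{\mathcal O}(\sqrt\chi\sqrt LR_0/(\gamma\sqrt\varepsilon))$ rounds,
where $\chi$ is the condition number of the Laplacian.  They leave
communication optimality unaddressed.

The bound for D-CQA depends on the heterogeneity only through a logarithm,
although identical nodes need no communication.  Some improvement must
therefore be possible when the heterogeneity $\zeta$ is small.  For convex node
functions, $\mathcal O(\zeta R_0/\varepsilon)$ network averages suffice, and
one might hope for the same rate here up to a power of $\gamma$.  We show that
this fails already at $\gamma=1$.  The governing quantity is
\begin{equation}\label{eq:N}
\cN:=\min\Bigl\{\frac{\sqrt LR_0}{\gamma\sqrt\varepsilon},\
\frac{\zeta^2R_0^2}{\gamma^2\varepsilon^2}\Bigr\}.
\end{equation}

A node that stores its data can do much more than evaluate gradients.  It can
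minimize its function globally, or send a summary of it.  Our lower bound
therefore restricts only the length of the messages.  We hide the minimizer
along a path in a very wide tree, and two distant groups of nodes know
alternate steps of this path.  Finding such a path is known to take many
rounds.  The difficulty is geometric.  Quasar-convexity requires the gradient
of $F$ to point toward the hidden path at \emph{every} point, including points
that superpose many false paths, although neither group knows which path is
true.  Moreover, a heterogeneity bound does not let a group push along all of
its candidates at once.  We construct two Lipschitz potentials with a
\emph{handover} property: the group that knows a step stops pushing along it
only after the other group can read this step from the current point.

\begin{table}[!htbp]
\caption{Nearby complexity bounds.  Theorem~\ref{thm:lower} assumes
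$\varepsilon\le c_0\min\{\gamma^2LR_0^2,\zeta R_0\}$ and
$d\ge C_0\cN^9\ln(mB\cN)$, where $B$ is the number of bits per message.}
\label{tab:comparison}
\centering\small
\begin{tabular}{@{}P{3.3cm}P{4cm}P{3.3cm}P{4.5cm}@{}}
\toprule
Result & Geometry & Methods & Bound\\
\midrule
\citet{hinder2020} & One quasar-convex function & Deterministic, first-order &
$\Omega(\sqrt LR_0/(\gamma\sqrt\varepsilon))$ queries\\
\citet{arjevani2015} & Convex node functions & Span-type &
$\Omega(\sqrt LR_0/\sqrt\varepsilon)$ broadcast rounds\\
\citet{kuruzov2026} & Quasar-convex average, mean-square heterogeneity & D-CQA &
$\widetilde{\mathcal O}(\sqrt\chi\sqrt LR_0/(\gamma\sqrt\varepsilon))$ rounds\\
\textbf{Theorem~\ref{thm:lower}} & Quasar-convex average, uniform heterogeneity &
All randomized protocols & $\Omega(\Delta\cN)$ rounds\\
\textbf{Proposition~\ref{prop:upper}} & Same & Tree aggregation &
$\mathcal O(D(1+\cN))$ rounds\\
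\bottomrule
\end{tabular}
\end{table}

\paragraph{Main contributions.}
All statements in this list assume
$\varepsilon\le c_0\min\{\gamma^2LR_0^2,\zeta R_0\}$ and a sufficiently large
dimension; Table~\ref{tab:comparison} places them next to earlier bounds.
\begin{enumerate}\setlength{\itemsep}{.25em}
\item Theorem~\ref{thm:lower} proves that $\Omega(\Delta\cN)$ rounds are
necessary, for every $\gamma\in(0,1]$ and every connected graph.  The hard
instances satisfy the assumptions of D-CQA with exact gradients.
\item Corollary~\ref{cor:tight} gives the round complexity
$\Theta(\sqrt\chi\,\cN)$ on paths, rings, and square grids under a uniform
heterogeneity bound.  For $\gamma=1$ and large $L$, dropping convexity of the
node functions raises the factor $\zeta R_0/\varepsilon$ to its square.
\item Corollary~\ref{cor:diameter} treats the model of CQA-Net, in which only
the average is constrained.  There $\Omega(D\sqrt LR_0/(\gamma\sqrt\varepsilon))$
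rounds are necessary on every graph, so the broadcast factor $D$ cannot be
avoided by giving up the common state.
\end{enumerate}

\subsection{Related work}\label{sec:related}

\paragraph{Quasar-convex lower bounds.}
\citet{hinder2020} prove that deterministic first-order methods need
$\Omega(\sqrt LR_0/(\gamma\sqrt\varepsilon))$ queries.  The continuized method
\citep{even2021,wang2023} attains this order in expectation.  Query bounds do
not constrain nodes that know their functions.  We borrow from
\citet{hinder2020} the idea of adding coordinatewise wells to a chain in order
to obtain the dependence on $\gamma$.  Our chain is modeled on the maximum of
shifted coordinates used in nonsmooth convex lower bounds
\citep{nemirovski1983,nemirovski1994}.

\paragraph{Lower bounds in networks.}
\citet{arjevani2015} split a chain between two groups of machines and prove
round lower bounds under a span-type assumption.  Their assumption-free bound
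covers one round.  \citet{scaman2017} place the two groups far apart in a
graph, as we do.  For convex node functions with heterogeneity $\zeta_*$ at the
minimizer, \citet{woodworth2021} bounds the error of zero-respecting methods
after $T$ rounds from below by a multiple of
$\min\{LR_0^2/T^2,\zeta_*R_0/T\}$.  When only the average is well conditioned,
\citet{kovalev2026} and \citet{yarmoshik2026} show that span methods for
strongly convex problems pay an extra logarithm that comes from the diameter.

\paragraph{Pointer chasing.}
Round lower bounds for following pointers go back at least to
\citet{nisan1993}; see \citet{yehudayoff2020} for a modern treatment.  They
were transferred to networks by \citet{nanongkai2011}, and related arguments
give round lower bounds for linear programming \citep{assadi2019}.
Lemma~\ref{lem:pointer} is a routine version of this argument.  The protocols
of Proposition~\ref{prop:upper} also adapt known methods.  The new ingredient
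is the pair of potentials of Section~\ref{sec:potentials}.

\paragraph{Organization.}
Section~\ref{sec:problem} fixes the model and Section~\ref{sec:design}
constructs the instances.  Section~\ref{sec:results} analyzes them and states
the matching upper bounds.  The standard arguments are proved in the
appendices.

\section{Problem statement and notation}\label{sec:problem}

Unmarked norms are Euclidean, $(t)_+=\max\{t,0\}$, and a function is $L$-smooth
if its gradient is $L$-Lipschitz.  The letter $C$ denotes absolute constants
that may change from line to line.  The initial point is the origin.

\subsection{Instances}

\begin{definition}[Instance class]\label{def:class}
Let $L,\zeta,R_0>0$ and $\gamma\in(0,1]$.  The class
$\mathcal P_d(L,\zeta,\gamma,R_0)$ consists of the tuples $(f_1,\ldots,f_m)$ of
$L$-smooth functions on $\R^d$ whose average $F$ has a minimizer $x^\star$ with
$\|x^\star\|\le R_0$ and which satisfy, for all $x\in\R^d$ and all $i$,
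\begin{align}
\gamma\bigl(F(x)-F(x^\star)\bigr)&\le\langle\nabla F(x),x-x^\star\rangle,
\label{eq:quasar}\\
\|\nabla f_i(x)-\nabla F(x)\|&\le\zeta.\label{eq:heterogeneity}
\end{align}
\end{definition}

Inequality~\eqref{eq:quasar} is $\gamma$-quasar-convexity, and $\gamma=1$ is
star-convexity.  The analysis of D-CQA needs~\eqref{eq:heterogeneity} only in
mean square over $i$.  A lower bound for $\mathcal P_d$ therefore also applies
to that larger class.

\subsection{Protocols and cost}

The graph is fixed, connected, undirected, and known to all of its $m\ge2$
nodes.  Its diameter is $D$, and $\Delta\ge1$ is the largest distance between
two node sets that each contain at least $m/4$ nodes.  On paths, rings, and
square grids, $\Delta$, $D$, and $\sqrt\chi$ agree up to absolute constants.

\begin{definition}[Protocol]\label{def:protocol}
In each round of a $B$-bit protocol, every node sends a string of $B$ bits to
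each neighbor.  A message of node $i$ is an arbitrary measurable function of
$f_i$, of the messages that $i$ received in earlier rounds, and of a shared
random variable.  After a fixed number of rounds, node $1$ returns a point
$\widehat x$ computed in the same way.  The protocol is \emph{$\varepsilon$-accurate} on
a class if $F(\widehat x)-F(x^\star)\le\varepsilon$ with probability at least
$1/2$ on every instance of the class.
\end{definition}

\section{Instance design}\label{sec:design}

We first define a nonsmooth function with one coordinate for each vertex of a
tree.  We then smooth it and embed it in a space whose dimension is only
logarithmic in the width of the tree.  Fix $\gamma\in(0,1]$, an even integer
$N\ge26/\gamma^2$, and an integer $n\ge2$.  Put
\begin{equation}\label{eq:constants}
h=\gamma N,\qquad H=6h+6,\qquad\Lambda=10^4h,\qquad
K=3\cdot10^5,\qquad\kappa=2\cdot10^7.
\end{equation}
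Then $h\ge\max\{26,\sqrt N\}$.  The constants are not optimized.

\subsection{The pointer tree}\label{sec:tree}

Take the complete $n$-ary tree of depth $N$ with root $u_0$.  Let $V$ be its set
of non-root vertices, $|w|$ the depth of $w$, and $\ch(v)$ the set of children
of $v$.  Every internal vertex has a pointer $\pi(v)\in\ch(v)$.  Player
$p\in\{0,1\}$ \emph{owns} the internal vertices whose depth has parity $p$ and
knows their pointers.  The \emph{path} consists of $u_0$ and the vertices
$u_{j+1}=\pi(u_j)$, and $\mathbf u\in\R^V$ is the indicator of
$\{u_1,\ldots,u_N\}$.

Let $\mathcal R_p$ be the set of vertices whose route from the root leaves some
vertex $v$ owned by $p$ through a child other than $\pi(v)$.  These are the
vertices that player $p$ can rule out alone.  The union
$\mathcal R_0\cup\mathcal R_1$ is exactly the set of vertices off the path.

\subsection{Masses and potentials}\label{sec:potentials}

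For $s\in\R^V$ put $a_w=(s_w-2)_+$ and $b_w=(-s_w-2)_+$.  The \emph{public
mass} is $\mu_v=0$ at a leaf and otherwise
\begin{equation}\label{eq:mass}
\mu_v=\Bigl(\sum_{w\in\ch(v)}\bigl(\bar\mu_w^4+b_w^4\bigr)\Bigr)^{1/4},
\qquad\bar\mu_w=\max\{a_w,\mu_w\}.
\end{equation}
The \emph{private mass} $\nu_v^p$ is given by the same recursion, with $a_w$
replaced by zero for all $w\notin\mathcal R_p$.  Unrolling the recursion writes
each of $\mu_v,\bar\mu_v,\nu_v^p$ as a maximum of finitely many $\ell_4$-norms
of subvectors of $(a,b)$.  The masses are therefore convex and $1$-Lipschitz in
$s$, and they vanish on $[-2,2]^V$.  For $w\in\ch(v)$,
\begin{equation}\label{eq:mass-order}
\max\{b_w,\nu_w^p\}\le\nu_v^p\le\mu_v,\qquad s_w-2\le\bar\mu_w\le\mu_v.
\end{equation}

Define the \emph{toll} $\omega$ and the \emph{gate} of a child $w\in\ch(v)$ by
\begin{equation}\label{eq:gate}
\omega(t)=160\min\{1,(2-t/h)_+\},\qquad
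g_w=3(s_w-2)+2\bar\mu_w-\mu_v\ \le\ 5\bar\mu_w-\mu_v.
\end{equation}
The \emph{potential} of player $p$ at a vertex $v\notin\mathcal R_p$ is
$P_v^p=-H$ if $v$ is a leaf, and otherwise
\begin{align}
P_v^p&=\max\bigl\{P_{\pi(v)}^p-\omega(s_{\pi(v)}),\
(K-3)\nu_v^p-3(s_{\pi(v)}+2)\bigr\}&&\text{if $p$ owns $v$},\label{eq:owner}\\
P_v^p&=\min_{w\in\ch(v)}\max\bigl\{P_w^p,\ K\nu_v^p-(g_w)_+\bigr\}
&&\text{if $p$ does not own $v$}.\label{eq:reader}
\end{align}
The owner either moves on to the next vertex or rewards an increase of its
coordinate.  The other player has to read the next vertex from $s$.  By
\eqref{eq:gate}, a gate is positive only for a child that carries more than a
fifth of the mass.

The tree function is $\Psi=\Psi_0+\Psi_1$, where
\begin{equation}\label{eq:psi}
\begin{gathered}
\Psi_p=P_{u_0}^p+H+\tfrac12\Upsilon+\kappa M_p,\\
\Upsilon=\sum_{j=1}^N\omega\Bigl(\max_{|w|=j}s_w\Bigr),\qquad
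M_p=\Bigl(\sum_{w\in\mathcal R_p}(s_w-h/2)_+^2\Bigr)^{1/2}.
\end{gathered}
\end{equation}
The function $\Psi_p$ is determined by the pointers of player $p$.  Put
$M=M_0+M_1$.  Call level $j$ \emph{bad} at $s$ if some vertex $w\ne u_j$ of
depth $j$ has $s_w\ge h$.  If there are $k$ bad levels, then
$h\ge\sqrt N\ge\sqrt k$ gives
\begin{equation}\label{eq:bad}
M\ge h\sqrt k/2\ge k/2.
\end{equation}

\subsection{Smoothing and embedding}\label{sec:embedding}

Put $\rho=2\Lambda\sqrt N$ and $\delta=1/(100N\rho^2)$.  Fix a matrix
$U\in\R^{V\times d}$, the same for all pointers, whose rows are unit vectors
with pairwise inner products in $[-\delta,\delta]$.  By Hoeffding's inequality
and a union bound, normalized random sign vectors provide such a matrix when
$d\ge4\delta^{-2}\ln|V|$.  Since $\rho^2\le CN^3$ and $|V|\le2n^N$, it is enough
that
\begin{equation}\label{eq:dimension}
d\ge CN^9\ln n.
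\end{equation}

Let $\xi\in\R^V$ have independent coordinates with density $2\cos^2(\pi t)$ on
$[-1/2,1/2]$.  Fix a smooth $\vartheta:\R\to[0,1]$ that equals one on
$(-\infty,3]$ and zero on $[4,\infty)$.  For an absolute constant $C_1\ge1$
chosen below, define
\begin{equation}\label{eq:instance}
\begin{gathered}
\Phi_p(x)=\E\Psi_p(Ux+\xi),\qquad
\varphi_p(x)=\vartheta(\|x\|/\rho)\,\Phi_p(x),\qquad
\Xi(x)=\frac{C_1}\rho(\|x\|-2\rho)_+^2,\\
F_\pi=\varphi_0+\varphi_1+\Xi,\qquad x_\pi=\Lambda U^\top\mathbf u.
\end{gathered}
\end{equation}
A point $x$ is decoded into the set $Z_x=\{w\in V:|(Ux)_w|\ge1\}$.

\section{Main results}\label{sec:results}

Lemma~\ref{lem:handover} is the handover property, and
Lemma~\ref{lem:robust} turns it into a quasar inequality that tolerates a
perturbation of the minimizer.  This tolerance lets
Proposition~\ref{prop:instance} pass through the smoothing and the embedding.
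Theorem~\ref{thm:lower} then follows by pointer chasing.

\subsection{The tree function}

\begin{lemma}[Range and locality]\label{lem:basic}
The following statements hold.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item $-H\le P_v^p\le K\nu_v^p$.  In particular, $\Psi_p\ge0$.
\item $\Psi=0$ on $\Lambda\mathbf u+[-1,1]^V$.
\item If $s_{u_j}\le2$ for all $j\ge N/2$, then $\Psi(s)\ge80N$.
\item For every $Z\subseteq V$ there is a set $Z^+\supseteq Z$ with
$|Z^+|\le2N|Z|+1$ and the following property.  If $|s_w|\le2$ for all
$w\notin Z$, then setting the coordinates outside $Z^+$ to zero does not change
$\Psi_p(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Use induction from the leaves and~\eqref{eq:mass-order}.  Both bounds are
immediate for~\eqref{eq:reader}.  In~\eqref{eq:owner}, put $w=\pi(v)$.  The
first entry is at most $K\nu_v^p$, and so is the second, because
$\nu_v^p\ge b_w\ge-s_w-2$.  If $s_w\le2h$, the second entry is at least $-H$.
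Otherwise the toll vanishes and the first entry is at least $-H$.

(ii) On this cube, $M$, $\Upsilon$, the private masses, and the tolls on the
path all vanish.  For $v=u_j$ and $w=u_{j+1}$ we have $\mu_v=\bar\mu_w$, so
both $g_w$ and $3(s_w+2)$ exceed $H$.  Induction from $u_N$ gives
$P_{u_j}^p\le-H$, and (i) gives equality.

(iii) Each level $j\ge N/2$ is bad or contributes $160$ to $\Upsilon$.
By~\eqref{eq:bad}, $\kappa M$ is at least $160$ times the number of bad levels.

(iv) Let $\widehat Z$ consist of the root, the members of $Z$, and their
ancestors.  Let $Z^+$ consist of $\widehat Z\cap V$ and the vertices $\pi(v)$
for internal $v\in\widehat Z$.  The change of $s$ does not affect $a$, $b$, the
masses, $\Upsilon$, or $M_p$.  If $w\notin\widehat Z$, then $\bar\mu_w=0$ and
$g_w\le0$, so by (i) the term of $w$ in~\eqref{eq:reader} equals $K\nu_v^p$
before and after the change.  In particular, $P_v^p$ is unchanged at every
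$v\notin\widehat Z$ that $p$ does not own.  Induction from the leaves now shows
that $P_v^p$ is unchanged for all $v\in\widehat Z\setminus\mathcal R_p$.
\end{proof}

\begin{lemma}[Handover]\label{lem:handover}
Let $v=u_j$ and $w=u_{j+1}$.  Suppose that, for the owner of $v$, the first
entry attains the maximum in~\eqref{eq:owner}.  Then $g_w>0$, and for the other
player the minimum in~\eqref{eq:reader} is attained at $w$.
\end{lemma}

\begin{proof}
Write $\nu$ for the private mass of the owner.  The hypothesis,
Lemma~\ref{lem:basic}(i), and~\eqref{eq:mass-order} give
\begin{equation}\label{eq:pass}
K(\nu_v-\nu_w)+\omega(s_w)\le3\nu_v+3(s_w+2)\le6\mu_v+12.
\end{equation}
If $\mu_v\le24$, then $s_w\le26\le h$ and $\omega(s_w)=160$, which
contradicts~\eqref{eq:pass}.  Hence $\mu_v>24$.

Put $r=(\mu_v^4-\bar\mu_w^4)^{1/4}$.  The owner rules out all siblings of $w$
and all their descendants, so also $r^4=\nu_v^4-\nu_w^4$.  By~\eqref{eq:pass},
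\[
r^4\le4\mu_v^3(\nu_v-\nu_w)\le28\mu_v^4/K\le(\mu_v/10)^4.
\]
Every sibling $w'$ has $\bar\mu_{w'}\le r$, so $g_{w'}<0$.  Its term
in~\eqref{eq:reader} therefore takes the largest value that
Lemma~\ref{lem:basic}(i) allows, and $w$ attains the minimum.  Finally,
$s_w\ge-2-b_w\ge-2-r$ and $\bar\mu_w\ge\mu_v-r$.  Thus
$g_w\ge\mu_v-5r-12\ge\mu_v/2-12>0$.
\end{proof}

\begin{lemma}[Robust quasar inequality]\label{lem:robust}
Each $\Psi_p$ is $G$-Lipschitz for an absolute constant $G$.  For almost every
$s\in\R^V$ that has at most $(400h)^4$ coordinates outside $[-2,2]$, and for
every $e\in[-1,1]^V$,
\begin{equation}\label{eq:robust}
\langle\nabla\Psi(s),\,s-e-\Lambda\mathbf u\rangle\ge\gamma\Psi(s).
\end{equation}
\end{lemma}

\begin{proof}
Put $y=s-e-\Lambda\mathbf u$, and write $\partial$ for the derivative in the
direction $\mathbf u$.

\step{Step 1: the active formula.}
Given $s$, let each player $p$ walk down from the root.  At an owned vertex
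$v$, the player moves to $\pi(v)$ if the first entry attains the maximum
in~\eqref{eq:owner}, and stops otherwise.  At any other internal vertex, the
player selects a child $w$ that attains the minimum in~\eqref{eq:reader},
preferring a child on the path.  The player moves to $w$ if $P_w^p$ attains the
inner maximum, and stops otherwise.  Let $\Gamma_p$ be the set of vertices
entered from owned vertices.  Then, at $s$,
\begin{equation}\label{eq:active}
P_{u_0}^p=Q_p-\sum_{w\in\Gamma_p}\omega(s_w),
\end{equation}
where, for the last vertex $v$ of the walk, $Q_p$ is one of the functions
\begin{equation}\label{eq:forms}
-H,\qquad K\nu_v^p,\qquad(K-3)\nu_v^p-3(s_{\pi(v)}+2),\qquad
K\nu_v^p-g_w\quad\text{with }w\in\ch(v),\ g_w(s)>0.
\end{equation}
The set $\Gamma_0\cup\Gamma_1$ has at most one vertex on each level.

Two Lipschitz functions have equal gradients almost everywhere on the set where
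they agree, and only finitely many formulas occur.  Outside one null set we may
therefore differentiate~\eqref{eq:active}, and we may differentiate each mass
and each maximum in $\Upsilon$ through any argument that attains it.  Since
$|\omega'|\le160/h$ and $\sqrt N\le h$, this gives
$\|\nabla\Psi_p\|\le K+6+240+\kappa=:G$.

\step{Step 2: the derivative along the path.}
If a walk ends at a leaf or off the path, then $\partial Q_p=0$.  Suppose that
it ends at an internal vertex $v$ of the path, and let $\beta$ be the sum of
$b_w^3$ over the path vertices strictly below $v$.  The path coordinates enter
$(\nu_v^p)^4$ only through the summands $b_w^4$, so
$\partial[(\nu_v^p)^4]=-4\beta$ and $\partial\nu_v^p\le0$.  The second form
in~\eqref{eq:forms} thus has $\partial Q_p\le0$, and the third has
$\partial Q_p\le-3$.

For the fourth form, $g_w>0$ gives $\mu_v\ge\bar\mu_w>\mu_v/5$, so both masses
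are positive.  Recursion~\eqref{eq:mass} keeps either the $a$-entry of a vertex
or entries from below that vertex.  Hence the subvector that attains $\mu_v$
has at most one $a$-entry on the path.  Differentiating the $\ell_4$-norms gives
\[
\partial\mu_v\le1,\qquad
\partial\bar\mu_w\ge-\frac\beta{\bar\mu_w^3}\ge-\frac{125\beta}{\mu_v^3},\qquad
\partial\nu_v^p\le-\frac\beta{\mu_v^3}.
\]
As $K\ge250$, we get $\partial Q_p\le-2$ if $w$ is on the path, and
$\partial Q_p\le1$ if it is not.  In particular, $\partial Q_p\le1$ in all
cases.

\step{Step 3: one player always pushes.}
Let $u_j$ be the last path vertex that both walks reach, and suppose $j<N$.  If
its owner stops there, the owner's derivative is at most $-3$.  If the owner
moves on, Lemma~\ref{lem:handover} shows that the other player selects
$u_{j+1}$ and that its gate is positive.  That player does not reach $u_{j+1}$,
and so stops with derivative at most $-2$.  In both cases
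\begin{equation}\label{eq:push}
\partial Q_0+\partial Q_1\le-1.
\end{equation}

\step{Step 4: the derivative along $s-e$.}
The masses are convex and vanish at $e$, so
$\langle\nabla\mu_v,s-e\rangle\ge\mu_v$, and likewise for $\nu_v^p$.  An affine
term $-3(s_w\pm2)$ has derivative at least its value minus $9$.  The only other
term in~\eqref{eq:forms} is $-2\bar\mu_w$.  Let $q$ be the subvector of $(a,b)$
that attains $\bar\mu_w>0$.  It has at most $(400h)^4$ nonzero entries, so
H\"older's inequality gives
\[
\langle\nabla\bar\mu_w,s-e\rangle
\le\frac{\sum_iq_i^3(q_i+3)}{\|q\|_4^3}\le\bar\mu_w+1200h.
\]
Since $Q_p\ge P_{u_0}^p$, all four forms satisfy
\begin{equation}\label{eq:radial}
\langle\nabla Q_p,s-e\rangle\ge P_{u_0}^p-9-2400h.
\end{equation}

\step{Step 5: tolls and penalty.}
Let $k$ be the number of bad levels, and put
\[
\ell_j=\omega\Bigl(\max_{|w|=j}s_w\Bigr)
-\sum_{w\in\Gamma_0\cup\Gamma_1,\ |w|=j}\omega(s_w).
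\]
If $\omega'(s_w)\ne0$, then $s_w\in[h,2h]$ and $\omega'(s_w)=-160/h$.  In that
case $|y_w|\le\Lambda$, and $y_w<0$ if $w$ is on the path.  On a level that is
not bad, $\langle\nabla\ell_j,y\rangle$ equals either $0$ or
$\omega'(s_{u_j})y_{u_j}\ge0$.  On a bad level it is at least $-320\Lambda/h$.
Hence
\begin{equation}\label{eq:tolls}
\sum_j\langle\nabla\ell_j,y\rangle\ge-3.2\cdot10^6k\ge-\kappa k/4.
\end{equation}

The set $\mathcal R_p$ misses the path.  If $M_p>0$, then $\nabla M_p$ is a
nonnegative unit vector, so
$\langle\nabla M_p,y\rangle\ge M_p+h/2-1\ge M_p+h/4$.  If $M_p=0$, its gradient
vanishes.  For $k\ge1$, \eqref{eq:bad} and $h=\gamma N\ge\gamma k$ now give
\begin{equation}\label{eq:penalty}
\langle\nabla M,y\rangle-\gamma M\ge(1-\gamma)k/2+\gamma k/4\ge k/4.
\end{equation}
This bound also holds for $k=0$.

\step{Step 6: summation.}
At $s$ we have $\Psi=Q_0+Q_1+2H+\sum_j\ell_j+\kappa M$.  If~\eqref{eq:push}
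holds, then~\eqref{eq:radial}--\eqref{eq:penalty} yield
\[
\langle\nabla\Psi,y\rangle\ge(P_{u_0}^0+P_{u_0}^1+2H)
+(\Lambda-2H-18-4800h)+\gamma\kappa M.
\]
The first bracket is nonnegative, and the second is at least
$160h\ge\gamma\Upsilon$.  This proves~\eqref{eq:robust}.

In the remaining case both walks reach $u_N$.  Then $Q_0=Q_1=-H$, and
\eqref{eq:active} with Lemma~\ref{lem:basic}(i) forces all tolls on the path to
vanish.  Hence $\Upsilon=0$, and the nonnegative function $\Psi-\kappa M$
vanishes at $s$ together with its gradient.  Now~\eqref{eq:robust} follows
from~\eqref{eq:penalty}.
\end{proof}

\subsection{The smooth instance}

\begin{proposition}[Properties of the embedded function]\label{prop:instance}
For a suitable absolute constant $C_1$ and every choice of pointers, the
following statements hold.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item The function $\varphi_p$ is determined by the pointers of player $p$.  It
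is $C$-Lipschitz and $C$-smooth, and $\Xi$ is $C$-smooth.
\item $\|x_\pi\|\le\rho$, $F_\pi(x_\pi)=\min F_\pi=0$, and $F_\pi$ is
$\gamma$-quasar-convex on $\R^d$ with respect to $x_\pi$.
\item If $F_\pi(x)\le N$, then $|Z_x|\le32\rho^2$ and $u_j\in Z_x$ for some
$j\ge N/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
\step{Step 1: sparsity.}
By Gershgorin's theorem, any submatrix of $U$ with at most $1/\delta$ rows has
operator norm at most $\sqrt2$.  Therefore $\|x_\pi\|\le\Lambda\sqrt{2N}\le\rho$.
Also $\|Ux_\pi-\Lambda\mathbf u\|_\infty\le\Lambda N\delta\le1/2$.  For
$\|x\|\le4\rho$,
\begin{equation}\label{eq:sparse}
|Z_x|\le32\rho^2=128\cdot10^8h^2N\le(400h)^4,
\end{equation}
because $\lfloor32\rho^2\rfloor+1$ rows indexed by $Z_x$ would violate the
operator norm bound.

\step{Step 2: regularity.}
Let $\widetilde\Psi_p(s)=\E\Psi_p(s+\xi)$.  Its gradient is
$\E\nabla\Psi_p(s+\xi)$ and has norm at most $G$.  The logarithmic partial
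derivatives $-2\pi\tan(\pi\xi_w)$ of the noise density are independent and
centered, with variance $4\pi^2$.  The derivative of the density in any unit
direction thus has $L^1$-norm at most $2\pi$.  Consequently $\widetilde\Psi_p$
is $2\pi G$-smooth.

Fix $x$ with $\|x\|\le4\rho$, and let $\Pi$ be the coordinate projection onto
the set $Z_x^+$ of Lemma~\ref{lem:basic}(iv).  By~\eqref{eq:sparse},
$|Z_x^+|\le1/\delta$, so $\|\Pi U\|\le\sqrt2$.  If $\|x'-x\|\le1/2$, the
coordinates of $Ux'+\xi$ and of $\Pi Ux'+\xi$ outside $Z_x$ lie in $[-2,2]$, and
the two vectors agree on $Z_x^+$.  Hence
$\Phi_p(x')=\widetilde\Psi_p(\Pi Ux')$.  It follows that $\Phi_p$ is
$\sqrt2G$-Lipschitz and $4\pi G$-smooth on the ball of radius $4\rho$.

Lemma~\ref{lem:basic}(ii) gives $\Phi_p(x_\pi)=0$, so $0\le\Phi_p\le C\rho$ on
that ball.  The cutoff has gradient at most $C/\rho$ and Hessian at most
$C/\rho^2$, and $\Xi$ is a multiple of the squared distance to a ball.  The
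product rule proves (i).

\step{Step 3: quasar-convexity.}
We have $F_\pi\ge0=F_\pi(x_\pi)$.  Let $\|x\|\le3\rho$ and
$\varphi=\varphi_0+\varphi_1$.  Put $s=Ux+\xi$ and
$e=\xi+Ux_\pi-\Lambda\mathbf u\in[-1,1]^V$, so that
$U(x-x_\pi)=s-e-\Lambda\mathbf u$.  The vector $s$ has a density, and
by~\eqref{eq:sparse} Lemma~\ref{lem:robust} applies almost surely.  Thus
\[
\langle\nabla\varphi(x),x-x_\pi\rangle
=\E\langle\nabla\Psi(s),s-e-\Lambda\mathbf u\rangle\ge\gamma\varphi(x).
\]
Since $\|x_\pi\|\le\rho$, we also have
$\langle\nabla\Xi(x),x-x_\pi\rangle\ge2\Xi(x)$ for every $x$.  This settles the
case $\|x\|\le3\rho$.  For $\|x\|\ge3\rho$, recall that $\varphi$ vanishes
outside the ball of radius $4\rho$.  Step~2 then gives
\[
\varphi(x)-\langle\nabla\varphi(x),x-x_\pi\rangle\le C\rho\le C_1\rho\le\Xi(x)
\]
if $C_1$ is large enough.  Hence
$\langle\nabla F_\pi(x),x-x_\pi\rangle\ge F_\pi(x)$ there, which completes (ii).

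\step{Step 4: decoding.}
Since $\rho>N$, the bound $F_\pi(x)\le N$ forces $\|x\|\le3\rho$, and
\eqref{eq:sparse} applies.  If $Z_x$ contained no $u_j$ with $j\ge N/2$,
Lemma~\ref{lem:basic}(iii) would give $\Psi(Ux+\xi)\ge80N$ for every $\xi$, and
so $F_\pi(x)\ge80N$.
\end{proof}

\subsection{The round lower bound}

In a \emph{phase}, the two players simultaneously publish one message each.  A
message is a function of the sender's pointers and of the earlier phases.  The
next lemma is proved in Appendix~\ref{app:pointer}.

\begin{lemma}[Pointer chasing]\label{lem:pointer}
Let the pointers be independent and uniform, and let $1\le k\le N$.  Suppose
that the transcript of $k-1$ phases takes at most $2^S$ values and determines a
list of at most $\ell$ vertices.  Then the list contains $u_k$ with probability
at most
\[
\frac\ell n+k\sqrt{\frac{S+N\ln n}{2n}}.
\]
\end{lemma}

\begin{theorem}[Lower bound for all $B$-bit protocols]\label{thm:lower}
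There are absolute constants $c_0,C_0>0$ with the following property.  Let
$L,\zeta,R_0,\varepsilon>0$, $\gamma\in(0,1]$, and $B\ge1$, define $\cN$
by~\eqref{eq:N}, and suppose that
\begin{equation}\label{eq:regime}
\varepsilon\le c_0\min\{\gamma^2LR_0^2,\ \zeta R_0\},\qquad
d\ge C_0\,\cN^9\ln(mB\cN).
\end{equation}
Then every $B$-bit protocol that is $\varepsilon$-accurate on
$\mathcal P_d(L,\zeta,\gamma,R_0)$ uses at least $c_0\Delta\cN$ rounds.
\end{theorem}

\begin{proof}
\step{Step 1: placement and scaling.}
Choose node sets $A_0,A_1$ of size at least $m/4$ at distance $\Delta$, and put
\begin{equation}\label{eq:nodes}
f_i(x)=\frac\varepsilon N\Bigl(\Xi+\sum_{p:\,i\in A_p}\frac m{|A_p|}\varphi_p\Bigr)
\Bigl(\frac{\rho x}{R_0}\Bigr).
\end{equation}
The average is $F(x)=(\varepsilon/N)F_\pi(\rho x/R_0)$.  By
Proposition~\ref{prop:instance}, it satisfies~\eqref{eq:quasar} with
$x^\star=R_0x_\pi/\rho$, and $\|x^\star\|\le R_0$.  Since
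$\rho=2\cdot10^4\gamma N^{3/2}$, each $f_i$ is
$C\varepsilon\gamma^2N^2/R_0^2$-smooth.  The term $\Xi$ cancels in $f_i-F$, so
$\|\nabla f_i-\nabla F\|\le C\varepsilon\gamma\sqrt N/R_0$.  The instance
therefore lies in $\mathcal P_d(L,\zeta,\gamma,R_0)$ whenever $N\le c_1\cN$,
for an absolute constant $c_1\in(0,1]$.

Let $N$ be the largest even integer not exceeding $c_1\cN$.  For $c_0\le1$,
condition~\eqref{eq:regime} gives $\cN\ge c_0^{-1/2}\gamma^{-2}$.  If $c_0$ is
small enough, then $N\ge26/\gamma^2$ and $N\ge c_1\cN/2$.  Take
$n=(mBN)^{C_2}$ for a large absolute integer $C_2$.  If $C_0$ is large enough,
\eqref{eq:regime} implies~\eqref{eq:dimension}.

\step{Step 2: simulation by two players.}
Suppose that an $\varepsilon$-accurate protocol uses $T\le\Delta N/8$ rounds.
Draw the pointers independently and uniformly.  Fix the shared randomness so
that the protocol succeeds with probability at least $1/2$ over the pointers.

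Put $\tau=\lceil\Delta/2\rceil$.  Given all messages up to round $t$, the
messages of node $i$ in rounds $t+1,\ldots,t+\tau$ are determined by the
functions at the nodes within distance $\tau-1$ of $i$.  This ball misses $A_0$
or $A_1$, because $2(\tau-1)<\Delta$.  So one of the players, chosen in advance
for each $i$, can compute these messages alone.  The players can thus publish
all network messages in $\lceil T/\tau\rceil$ phases.

One of the players then knows $\widehat x$.  Put $x=\rho\widehat x/R_0$ and
$\ell=32\rho^2$.  In one more phase this player publishes the vertices of depth
$N/2$ that belong to $Z_x$ or have a descendant in $Z_x$.  If $|Z_x|>\ell$, the
player publishes the empty list instead.  Whenever the protocol succeeds,
$F_\pi(x)\le N$, and the list contains $u_{N/2}$ by
Proposition~\ref{prop:instance}(iii).

\step{Step 3: counting.}
There are at most $N/4+2\le N/2-1$ phases.  The transcript takes at most $2^S$
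values with $S=m^3BN+2\ell N\log_2n$, and $\ell\le CN^3$.  If $C_2$ is large
enough, Lemma~\ref{lem:pointer} with $k=N/2$ bounds the success probability by
$1/4$.  This contradiction shows that $T>\Delta N/8\ge c_1\Delta\cN/16$.
\end{proof}

The theorem also covers changing graphs whose active edges all belong to the
fixed graph, since removing edges only restricts the protocol.  When the node
functions are not required to share the regularity of their average, the two
groups can be single nodes.

\begin{corollary}[The diameter is necessary]\label{cor:diameter}
Put $\cN_0=\sqrt LR_0/(\gamma\sqrt\varepsilon)$, and let
$\varepsilon\le c_0\gamma^2LR_0^2$ and $d\ge C_0\cN_0^9\ln(mB\cN_0)$.  Consider
the instances with $mL$-smooth node functions whose average is $L$-smooth and
$\gamma$-quasar-convex with respect to a minimizer of norm at most $R_0$.
Every $B$-bit protocol that is $\varepsilon$-accurate on them uses at least
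$c_0D\cN_0$ rounds.
\end{corollary}

\begin{proof}
Take $\zeta$ so large that $\cN=\cN_0$ and~\eqref{eq:regime} holds.  Repeat the
preceding proof with singletons $A_0,A_1$ at distance $D$.  The average is
unchanged, and the weights in~\eqref{eq:nodes} are now $m$.
\end{proof}

\subsection{Matching protocols and consequences}

The upper bounds use a spanning tree and send one rounded vector per message.
They are proved in Appendix~\ref{app:upper}.

\begin{proposition}[Upper bounds]\label{prop:upper}
Fix the graph and $L,\zeta,\gamma,R_0,\varepsilon$.  For all sufficiently large
$d$ and $B\ge d\ln^2d$, there are $B$-bit protocols that are
$\varepsilon$-accurate on $\mathcal P_d(L,\zeta,\gamma,R_0)$ and use
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item at most $24D\sqrt LR_0/(\gamma\sqrt\varepsilon)$ rounds;
\item at most $2D\lceil9\zeta^2R_0^2/(\gamma^2\varepsilon^2)\rceil$ rounds;
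\item no rounds, if $2\zeta R_0\le\varepsilon$.
\end{enumerate}
On the subclass in which every $f_i$ is convex,
$2D(1+\lceil4\zeta R_0/\varepsilon\rceil)$ rounds suffice.
\end{proposition}

\begin{corollary}[Round complexity]\label{cor:tight}
Fix a path, ring, or square grid, and parameters with
$\varepsilon\le c_0\min\{\gamma^2LR_0^2,\zeta R_0\}$.  For all sufficiently
large $d$ and all $B$ with $d\ln^2d\le B\le2^{\sqrt d}$, the least number of
rounds of a $B$-bit protocol that is $\varepsilon$-accurate on
$\mathcal P_d(L,\zeta,\gamma,R_0)$ is, up to absolute constants,
\[
\sqrt\chi\,\min\Bigl\{\frac{\sqrt LR_0}{\gamma\sqrt\varepsilon},\
\frac{\zeta^2R_0^2}{\gamma^2\varepsilon^2}\Bigr\}.
\]
\end{corollary}

\begin{proof}
Since $\ln B\le\sqrt d$, condition~\eqref{eq:regime} holds for large $d$.
Combine Theorem~\ref{thm:lower} with Proposition~\ref{prop:upper}(a)--(b), and
use $\cN\ge1$ and $\Delta\asymp D\asymp\sqrt\chi$.
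\end{proof}

Three consequences hold in the setting of Corollary~\ref{cor:tight}.

\paragraph{The room left by D-CQA.}
The two terms cross at $\zeta^2=\gamma\sqrt L\,\varepsilon^{3/2}/R_0$.  Above
this level, no protocol improves the round count of D-CQA by more than its
logarithmic factor.  Below it, the best possible gain over
$\sqrt\chi\sqrt LR_0/(\gamma\sqrt\varepsilon)$ is of order
$\gamma\sqrt L\,\varepsilon^{3/2}/(\zeta^2R_0)$.

\paragraph{A separation from convex problems.}
Let $\gamma=1$ and $L\ge\zeta^4R_0^2/\varepsilon^3$.  Convex node functions
need $\mathcal O(\sqrt\chi\,\zeta R_0/\varepsilon)$ rounds.  Nonconvex node
functions with a star-convex average and the same constants need
$\Theta(\sqrt\chi\,(\zeta R_0/\varepsilon)^2)$ rounds.  On a single machine, by
contrast, smooth star-convex functions admit the convex accelerated rate
\citep{wang2023}.

\paragraph{A jump at $\zeta R_0\asymp\varepsilon$.}
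No communication is needed at $\zeta R_0=\varepsilon/2$, whereas
$\Theta(\sqrt\chi/\gamma^2)$ rounds are needed at $\zeta R_0=\varepsilon/c_0$.
For small $\gamma$, a constant factor in the heterogeneity thus separates
problems that one node solves alone from problems that take arbitrarily many
rounds.

\section{Conclusion}\label{sec:conclusion}

In high dimension and for
$\varepsilon\le c_0\min\{\gamma^2LR_0^2,\zeta R_0\}$, minimizing a
quasar-convex average under a uniform heterogeneity bound takes between
$\Omega(\Delta\cN)$ and $\mathcal O(D\cN)$ rounds.  Unlimited local computation
and messages of $2^{\sqrt d}$ bits do not change this.  The proof rests on two
Lipschitz potentials that pass a hidden path back and forth while their sum
keeps decreasing along it.

Several cases are not settled.  The lower bound does not cover accuracies
between $c_0\gamma^2LR_0^2$ and $LR_0^2$, and its constants and its dimension
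requirement are large.  The two bounds differ on graphs with $\Delta\ll D$.
The second upper bound uses~\eqref{eq:heterogeneity} at one fixed node, and we
do not know whether it holds, with a constant independent of $m$, under a
mean-square bound.  Finally, our averages are not claimed to be convex.  It is
open whether the squared dependence persists for a convex average of nonconvex
node functions.

\appendix

\section{Proof of the pointer-chasing lemma}\label{app:pointer}

\begin{proof}[Proof of Lemma~\ref{lem:pointer}]
Let $X_p$ be the table of pointers of player $p$.  Let $\mathcal H_r$ consist of
$u_r$ and the transcript of the first $r$ phases.  Fixing the value of
$\mathcal H_r$ imposes one condition on $X_0$ and another on $X_1$, so the two
tables remain independent.  Let $\alpha_r$ be the expected total variation
distance between the law of $u_{r+1}$ given $\mathcal H_r$ and the uniform law
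on $\ch(u_r)$.  Then $\alpha_0=0$, and the probability in the lemma is at most
$\ell/n+\alpha_{k-1}$.

\step{Step 1: one phase.}
Let $r\le k-2$, let $p$ own $u_r$, and put $Y=X_{1-p}$.  Let $\mathcal H'$
consist of $\mathcal H_r$ and the message of player $1-p$ in phase $r+1$.  By
conditional independence, $u_{r+1}$ has the same law given $\mathcal H'$ as
given $\mathcal H_r$.  Passing from $\mathcal H'$ to $\mathcal H_{r+1}$ reveals
only functions of $X_p$, so it does not change the law of $Y$.  For
$w\in\ch(u_r)$, let $t_w\in[0,1]$ be the total variation distance between the
law of $\pi(w)$ given $\mathcal H'$ and the uniform law.  Since $\pi(w)$ is an
entry of $Y$,
\[
\alpha_{r+1}=\E t_{u_{r+1}}\le\alpha_r+\E\frac1n\sum_{w\in\ch(u_r)}t_w.
\]

\step{Step 2: information.}
By Pinsker's inequality and subadditivity of entropy, $2\sum_wt_w^2$ is at most
the relative entropy of the conditional law of $Y$ with respect to the uniform
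law.  The expectation of this relative entropy is the mutual information
between $Y$ and $\mathcal H'$.  It is at most $S+N\ln n$, because $\mathcal H'$
takes at most $2^Sn^N$ values.  The Cauchy--Schwarz inequality gives
$\alpha_{r+1}\le\alpha_r+\sqrt{(S+N\ln n)/(2n)}$, and summing over $r$ proves
the lemma.
\end{proof}

\section{Proof of the upper bounds}\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
\step{Step 1: aggregation with finitely many bits.}
Node $1$ sends a query $y$ down a breadth-first tree, and the local gradients
are summed on the way back.  This takes at most $2D$ rounds.  Round the query
and each local gradient to a grid of mesh $\varrho/\sqrt d$, and add the rounded
vectors exactly.  Node $1$ then obtains $\nabla F(y)$ with error at most
$\bar e=(L+1)\varrho$.  We have $\|\nabla f_i(y)\|\le L(\|y\|+R_0)+\zeta$.  So
if $\|y\|$ and $1/\varrho$ are bounded independently of $d$, each message has
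$\mathcal O(d\ln d)$ bits, which is at most $d\ln^2d$ for large $d$.

\step{Step 2: part (a).}
Node $1$ runs Algorithm~1 of \citet{kuruzov2026} with $\theta=1$ up to time
$T$.  This method makes a Poisson number of oracle calls with mean $T$.  By
their Theorem~4.3(a) and Lemma~A.2, if $F$ is $L$-smooth and
$\gamma$-quasar-convex and the oracle is deterministic with error at most
$\bar e$, then
\[
\E[F(x_T)-F(x^\star)]\le
\Bigl(\sqrt{\frac{2LR_0^2}{\gamma^2T^2}+\frac{T\bar e^2}{3L}}
+\frac{T\bar e}{\sqrt{2L}}\Bigr)^2.
\]
For $T=3\sqrt LR_0/(\gamma\sqrt\varepsilon)$ and small $\bar e$, the right side
is at most $\varepsilon/4$.  Abort if more than $4T$ calls are requested.  Two
applications of Markov's inequality give success probability at least $1/2$.
The method uses only convex combinations and gradient steps of size at most
$\max\{1,T\}/L$, so its first $4T$ queries are bounded independently of $d$.

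\step{Step 3: part (b).}
We use an extragradient-proximal step \citep{solodov1999} in which one node
serves as a model of the average, as in \citet{kovalev2022}.  Put
$J=\lceil9\zeta^2R_0^2/(\gamma\varepsilon)^2\rceil$, $\eta=R_0/(\zeta\sqrt J)$,
and $z_0=0$.  For $0\le t<J$, node $1$ computes
\[
y_t\in\arg\min_y\Bigl\{f_1(y)+\frac{\|y-z_t\|^2}{2\eta}\Bigr\},\qquad
z_{t+1}=z_t-\eta\widehat g_t,
\]
where $\widehat g_t$ is the aggregated gradient at $y_t$.  The minimum exists
because $F$ is bounded below and $f_1-F$ is $\zeta$-Lipschitz.  Stationarity
gives $z_t-y_t=\eta\nabla f_1(y_t)$.  Taking the inner product with
$y_t-x^\star$ and using~\eqref{eq:quasar}--\eqref{eq:heterogeneity} gives
$\|y_t-x^\star\|\le\|z_t-x^\star\|+\eta\zeta$.  By induction, all iterates are
bounded independently of $d$ and of $\bar e\le1$.  Moreover,
\begin{align*}
\|z_{t+1}-x^\star\|^2-\|z_t-x^\star\|^2
&=-2\eta\langle\widehat g_t,y_t-x^\star\rangle
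+\eta^2\|\widehat g_t-\nabla f_1(y_t)\|^2-\eta^2\|\nabla f_1(y_t)\|^2\\
&\le-2\eta\gamma[F(y_t)-F(x^\star)]+2\eta\bar e\|y_t-x^\star\|
+\eta^2(\zeta+\bar e)^2.
\end{align*}
After summation, the average gap of $y_0,\ldots,y_{J-1}$ is at most
$\zeta R_0/(\gamma\sqrt J)\le\varepsilon/3$ plus a term that tends to zero with
$\bar e$, uniformly in $d$.  For small $\bar e$, a uniformly chosen $y_t$
therefore has gap at most $\varepsilon$ with probability at least $1/2$.

\step{Step 4: part (c).}
Node $1$ returns a minimizer $\widehat x$ of $f_1$ on the ball of radius $R_0$.
Since $F-f_1$ is $\zeta$-Lipschitz,
$F(\widehat x)-F(x^\star)\le\zeta\|\widehat x-x^\star\|\le2\zeta R_0$.

\step{Step 5: convex node functions.}
We smooth the node functions by Moreau envelopes, as suggested by
\citet{arjevani2015}.  Put $J=\lceil4\zeta R_0/\varepsilon\rceil$ and
$\eta=2R_0/(\zeta J)$.  Let $y_i(x)$ minimize $f_i(y)+\|y-x\|^2/(2\eta)$.  Let
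$\mathcal E(x)$ be the average of the minimal values and $\bar y(x)$ the average
of the minimizers.  Then $\mathcal E\le F$, and $\mathcal E$ is convex and
$1/\eta$-smooth with gradient $(x-\bar y(x))/\eta$.  Convexity of $f_i$ at
$\bar y$, condition~\eqref{eq:heterogeneity}, and $\sum_i(y_i-\bar y)=0$ give
\[
\mathcal E(x)\ge F(\bar y)+\frac1m\sum_i
\Bigl(\frac{\|y_i-\bar y\|^2}{2\eta}-\zeta\|y_i-\bar y\|\Bigr)
\ge F(\bar y)-\frac{\eta\zeta^2}2.
\]
Run the accelerated projected gradient method for $\mathcal E$ on the ball of
radius $R_0$.  After $J$ steps, its value is within $2R_0^2/(\eta J^2)$ of the
minimum over the ball \citep[Theorem~4.4]{beck2009}.  Hence
\[
F(\bar y(x_J))-F(x^\star)\le\frac{2R_0^2}{\eta J^2}+\frac{\eta\zeta^2}2
=\frac{2\zeta R_0}J\le\frac\varepsilon2.
\]
This takes $J+1$ aggregations of the points $y_i$.  The maps $y_i$ are
nonexpansive and satisfy $\|y_i(x)-x\|\le\eta\|\nabla f_i(x)\|$.  All
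transmitted vectors and the amplification of rounding errors are thus bounded
independently of $d$.  A sufficiently small $\varrho$ keeps the gap below
$\varepsilon$.
\end{proof}

\end{document}
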